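# A Sharp Threshold for Sensor Deception in Bounded-Degree Environments of Finite Assouad–Nagata Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani, Ahadi and Fu measure the security of a given sensor network by the cheapest attack that disguises a deviation as an allowed itinerary. We study how secure a network can be made. One agent walks in a graph of rooms from a known start. There are $N$ occupancy sensors, each may guard many rooms, and each room has at most $m$ of them. The agent controls an unknown set of $pN$ sensors and may alter, suppress and insert their events online.

For every class of environments with bounded degree and finite Assouad–Nagata dimension, we determine the threshold $\theta$ for $p$. It depends only on $m$ and on the asymptotic dimension $d\ge1$ of the class, and it equals $1/d$ when $m=1$. For $p<\theta$ and large $N$, every environment in the class, whatever its size, has a layout that keeps an undetected agent within distance $O(N)$ of its apparent position. For $p>\theta$ and large $N$, no distance bound holds across the class once the agent may cross a large enough constant number of doors between readings.

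For planar floor plans of bounded degree with one sensor per room, the threshold is $1/2$ already at one door per reading. For large $k$, a layout of $(2+\varepsilon)k$ sensors that withstands $k$ compromised ones can be found in randomized polynomial time, while $2k$ sensors do not suffice in general.

## 1 Introduction

A monitoring system often has to decide from a sensor log whether an agent went where it claims to have gone. Yu and LaValle [19] formalized this task as story validation. Rahmani, Shell and O'Kane [18] asked how few sensors certify a planned itinerary, and Phatak and Shell [16] treated several itineraries at once. These works trust the sensors. Rahmani, Ahadi and Fu [17] let the agent alter sensor events before its tour. They proposed the cost of the cheapest deceptive alteration as a measure of security and proved that computing it is NP-hard. Their method audits a given network against a given deviation. It leaves open how to build a network that passes such audits.

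In this paper, we study that design problem. Given a floor plan and $N$ sensors, how should they be laid out so that no large deviation from any itinerary can be hidden? What fraction of them can the system afford to lose? As in [17], a sensor may guard several rooms, like a circuit of an alarm panel.

To motivate, consider a museum whose rooms form a honeycomb, with one sensor in each room. Split the sensors into two halves. The game of Hex cannot end in a draw, so some route across the museum is guarded by one half alone. A thief who freezes that half crosses the museum unseen. We prove that this attack is asymptotically the best possible. Against any fixed fraction below one half, and with enough sensors, every planar floor plan of bounded degree can be protected up to a position error of $O(N)$. For a bounded-degree class of finite Assouad–Nagata dimension and asymptotic dimension $d$, every fraction below $1/d$ can be tolerated, and this is optimal against a sufficiently fast agent. With $m$ sensors per room, $1/d$ is replaced by the density of an optimal covering design.

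Several lines of work are close to ours. Observable colorings [11, 9] locate a walker from the colors it sees, but the colors are reported truthfully. Trajectory codes [15] correct noise in a time-dependent encoding of a walk, whereas our layout is fixed and the adversary controls every reading of its sensors. Barrier coverage [12] ensures that an intruder is noticed, which is weaker than locating it (Proposition 1). For linear systems, Fawzi, Tabuada and Diggavi [6] showed that the state can be recovered only if fewer than half of the sensors are attacked, and that generic systems meet this bound. In our setting, with one sensor per room, the corresponding threshold is $1/(2d)$. The connection between asymptotic dimension and graph colorings is developed by Bonamy et al. [2].

Our construction borrows three ideas: the staggered walls of the Kolmogorov–Ostrand trick in dimension theory (see [3]), a standard block argument from percolation, and the use of the local lemma to exclude equal color sequences [1]. The difficulty is that two requirements conflict. Different routes must produce different logs, which calls for randomness. Yet an independent random layout of a $\Delta$-regular tree leaves long fully compromised routes as soon as $p>1/(\Delta-1)$. We resolve this by copying one random pattern from a lattice into the environment and renaming its sensors independently in large regions.

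Section 2 formulates the problem and states the main theorem. Section 3 proves the infeasibility results. Section 4 reduces security to a local test and relates it to [17]. Section 5 constructs the layouts, and Section 6 applies the theorem to concrete environments.

## 2 Preliminaries and Problem Formulation

### 2.1 Modeling the environment

We write $[n]=\{1,\dots,n\}$.

**Definition 1 (Environment and layout).** An *environment* is a finite connected undirected graph $G=(V,E)$, whose vertices are rooms and whose edges are doors. An *$(N,m)$-layout* assigns to each room $v$ a set $c(v)\subseteq[N]$ of at most $m$ sensors.

The sensors in $c(v)$ are the ones that are active while the agent is in $v$. All distances and diameters are measured in $G$, and $\mathrm{Ball}(v,L)$ is the set of rooms within distance $L$ of $v$.

A *walk at speed $r$* is a sequence of rooms $x_0,\dots,x_T$ with $\mathrm{dist}(x_t,x_{t+1})\le r$. In particular, the agent may pause. The speed is $1$ unless stated otherwise. A walk *travels* $L$ if it contains a room at distance at least $L$ from its first room.

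A layout is *separating* if every $c(v)$ is nonempty and distinct rooms within distance $2r$ have disjoint sets. In the absence of attacks, the start and the readings then determine the walk. Such a layout therefore certifies every itinerary in the sense of [17].

To describe the shape of an environment, we use two standard notions of dimension (see [2]). For $U\subseteq V$ and an integer $s\ge1$, the *$s$-components* of $U$ are the connected components of the graph on $U$ that joins rooms within distance $s$.

**Definition 2 (Dimension).** An *$(a,s,D)$-cover* of $G$ consists of sets $U_1,\dots,U_a$ with union $V$, all of whose $s$-components have diameter at most $D$. Let $\mathcal C$ be a class of environments.

1. The *asymptotic dimension* of $\mathcal C$ is the least $d$ such that, for every $s$, there is a $D$ for which every $G\in\mathcal C$ has a $(d+1,s,D)$-cover.
2. The class has *finite Assouad–Nagata dimension* if there are integers $a,\gamma$ such that every $G\in\mathcal C$ has an $(a,s,\gamma s)$-cover for every $s$.

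**Example 1.** The *board* $Q_n^d$ has room set $[n]^d$. Two distinct rooms are adjacent if their difference lies in $\{0,1\}^d$ or in $\{0,-1\}^d$. Thus $Q_n^1$ is a corridor. The board $Q_n^2$ is the honeycomb museum, which is planar and has degree at most $6$.

Gale's Hex theorem [7] states that if $d$ sets cover $Q_n^d$, then one of them contains a path joining opposite faces. Hence $Q_n^d$ has no $(d,1,D)$-cover with $D<n-1$. On the other hand, for $0\le j\le d$, let $U_j$ consist of the rooms with no coordinate in $[js,(j+1)s)$ modulo $(d+1)s$. These sets form a $(d+1,s,2ds)$-cover. So for fixed $d$, the boards have finite Assouad–Nagata dimension and asymptotic dimension $d$.

### 2.2 Problem Description

At each time $t$, the system receives the set $z_t$ of sensors that report being active.

**Assumption 1.** There is one agent, and the system knows its initial room. The agent knows the layout and compromises a set $B$ of at most $k$ sensors, unknown to the system. On a walk $x$, it may produce any reports that satisfy $z_t\setminus B=c(x_t)\setminus B$ for all $t$.

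Call two walks $x,y$ of equal length *$B$-indistinguishable* if $c(x_t)\setminus B=c(y_t)\setminus B$ for all $t$. The agent can disguise $x$ as a walk $y$ with the same start exactly when this holds.

**Definition 3 (Tamper-evident layout).** A layout is *$(k,R)$-tamper-evident* at speed $r$ if, for every $B$ with $|B|\le k$, any two $B$-indistinguishable walks at speed $r$ with $x_0=y_0$ satisfy $\mathrm{dist}(x_t,y_t)\le R$ for all $t$.

In words, if the log looks like an allowed tour, then the agent was within distance $R$ of that tour at all times. The definition mentions no itinerary, so one layout serves all of them.

> **Problem: Tamper-evident sensor layout (TESL)**
>
> **Input:** An environment $G$, a speed $r$, and numbers $N,m,k,R$.
>
> **Output:** An $(N,m)$-layout that is $(k,R)$-tamper-evident at speed $r$, or 'Infeasible' if none exists.

Feasibility is governed by a quantity from the theory of covering designs.

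**Definition 4 (Covering density).** The number $\theta(d,m)$ is the infimum of $k/n$ over all $n\ge1$ and $k$ for which there are sets $B_1,\dots,B_d\subseteq[n]$, each of size at most $k$, such that every subset of $[n]$ with at most $m$ elements lies in some $B_j$.

Clearly $\theta(d,1)=1/d$. If $d\le m$, then $\theta(d,m)=1$, since otherwise we could pick one element outside each $B_j$. If $d=m+1$ and all $B_j$ are proper subsets, the same reasoning shows that their complements are pairwise disjoint. This gives $\theta(m+1,m)=m/(m+1)$, attained at $n=m+1$.

**Theorem 1.** *Let $\mathcal C$ be a class of environments with bounded degree, finite Assouad–Nagata dimension, and asymptotic dimension $d\ge1$. Let $m\ge1$ and $\theta=\theta(d,m)$.*

*(a) For every $0\le p<\theta$ and every speed $r$, there are constants $C$ and $N_0$ such that, for all $N\ge N_0$, every $G\in\mathcal C$ has a separating $(N,m)$-layout that is $(pN,CN)$-tamper-evident at speed $r$.*

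*(b) There is a speed $r$ such that, for every $p>\theta$, all sufficiently large $N$ and every $R$, some $G\in\mathcal C$ has no $(N,m)$-layout that is $(pN,R)$-tamper-evident at speed $r$. If $\mathcal C$ contains $Q_n^d$ for all $n$, then one can take $r=1$.*

## 3 Infeasibility of TESL

We first show that a tamper-evident layout forces the environment to have low dimension.

**Lemma 1.** *Suppose that $B_1,\dots,B_d\subseteq[N]$ have size at most $k$, and that every set of at most $m$ sensors lies in one of them. If $G$ has an $(N,m)$-layout that is $(k,R)$-tamper-evident at speed $r$, then $G$ has a $(d,r,R)$-cover.*

*Proof.* The sets $U_j=\{v: c(v)\subseteq B_j\}$ cover $V$. If $u$ and $v$ lie in the same $r$-component of $U_j$, then some walk at speed $r$ leads from $u$ to $v$ inside $U_j$. This walk is $B_j$-indistinguishable from staying at $u$. Hence $\mathrm{dist}(u,v)\le R$. ∎

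*Proof of Theorem 1(b).* The asymptotic dimension exceeds $d-1$. So there is an $r$ such that, for every $R$, some $G\in\mathcal C$ has no $(d,r,R)$-cover. By Example 1, we can take $r=1$ if $\mathcal C$ contains the boards.

Given $p>\theta$, take sets as in Definition 4 with $k/n<p$. Split the $N$ sensors into $n$ groups of size at most $\lceil N/n\rceil$, and replace each element of each set by the corresponding group. The resulting sets have size at most $k\lceil N/n\rceil$, which is at most $pN$ for large $N$. Every set of at most $m$ sensors lies in one of them. Now apply Lemma 1. ∎

The attack in this proof only suppresses the events of the compromised sensors. The same attack on $\lfloor k/m\rfloor$ consecutive rooms of a shortest path shows that $R\ge\lfloor k/m\rfloor-1$ whenever $G$ has such a path. So for $p>0$, the error $CN$ in Theorem 1(a) has the optimal order.

A layout must do more than rule out unseen routes. In a tree, assigning sensors by depth modulo $N$ makes every walk that travels $2N$ meet every sensor. One honest sensor then suffices to notice the agent. Locating it takes many more.

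**Proposition 1.** *Let $k\le N$ be an integer. If, for some $R$, every complete binary tree has a $(k,R)$-tamper-evident $(N,1)$-layout, then $N-k\ge N/(2\log_2(N+1))$.*

*Proof.* Consider the $2^n$ root-to-leaf paths in the tree of depth $n$. For each path $x$, let $B$ consist of $k$ sensors that occur most often on it. The other sensors occur at most $(n+1)(N-k)/N$ times in total. Let the *record* of $x$ be the sequence $c(x_t)\setminus B$ with consecutive repetitions removed. It has length at most $2(n+1)(N-k)/N+1$ and uses at most $N+1$ symbols.

As $n\to\infty$, there are thus $O\big((N+1)^{2n(N-k)/N}\big)$ pairs consisting of a set $B$ and a record. Two paths with the same pair become $B$-indistinguishable after pauses are inserted, so their leaves are within distance $R$. Each pair therefore belongs to at most $3^{R+1}$ paths. It follows that $2\le(N+1)^{2(N-k)/N}$. ∎

## 4 Sensor Layout Verification

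Definition 3 quantifies over walks of unbounded extent. The next lemma replaces it by a test on pairs of balls.

**Lemma 2.** *Let $L$ and $D$ be positive integers. Suppose that there are no set $B$ with $|B|\le k$ and $B$-indistinguishable walks $x,y$ such that*

1. *$D<\mathrm{dist}(x_0,y_0)\le D+2$,*
2. *$x$ stays in $\mathrm{Ball}(x_0,L)$ and $y$ stays in $\mathrm{Ball}(y_0,L)$, and*
3. *$x$ ends at distance $L$ from $x_0$.*

*Then the layout is $(k,D+2L+2)$-tamper-evident.*

*Proof.* Suppose that two $B$-indistinguishable walks start together and later are more than $D+2L+2$ apart. At the first time $t_0$ when they are more than $D$ apart, they are at most $D+2$ apart. One of them must afterwards reach distance $L$ from its position at $t_0$. Let $t_1$ be the first time this happens to either walk, and call that walk $x$. The two segments from $t_0$ to $t_1$ satisfy conditions 1–3. ∎

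We next explain what tamper evidence gives in the model of [17]. A separating layout defines a world graph in which the move from $u$ to $v$ produces the events $\sigma^-$ for $\sigma\in c(u)$ and $\sigma^+$ for $\sigma\in c(v)$. A *sensor alteration* is a map $A$ from events to events. It is *deceptive* if it turns the log of every walk in the deviation into the log of a walk in the itinerary. All these walks start in the same room and never pause.

**Corollary 1.** *Let the layout be separating and $(k,R)$-tamper-evident. Suppose that the deviation contains a walk $x$ such that every allowed walk $y$ of the same length has $\mathrm{dist}(x_t,y_t)>R$ for some $t$. Then every deceptive alteration changes more than $k/2$ events. If it is a permutation, such as a collection of swaps, then it changes events of more than $k$ sensors.*

*Proof.* Let $B$ consist of the sensors that own a changed event or the image of a changed event. For $\sigma\notin B$, the event $\sigma^+$ is its own only preimage under $A$. It therefore appears in the altered log at time $t\ge1$ exactly when $\sigma\in c(x_t)$. So $x$ is $B$-indistinguishable from the allowed walk that it imitates, and hence $|B|>k$. Each changed event contributes at most two sensors to $B$. For a permutation, the image of a changed event is itself changed. ∎

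The system may also wish to locate the agent despite an attack. A *$(k,R)$-locator* is a function of $x_0$ and $z_0,\dots,z_T$ that returns a room within distance $R$ of $x_T$ whenever at most $k$ sensors are compromised. The usual relation between detection and correction holds (compare [6]).

**Lemma 3.** *Let $k$ be an integer. At any speed, a $(2k,R)$-tamper-evident layout has a $(k,R)$-locator, and a layout with a $(k,R)$-locator is $(2k,2R)$-tamper-evident.*

*Proof.* For the first claim, return the last room of any walk from $x_0$ that agrees with the reports outside some set of at most $k$ sensors. This walk and the true walk agree outside at most $2k$ sensors.

For the second claim, let $x,y$ have the same start and be $(B_1\cup B_2)$-indistinguishable, where $|B_1|,|B_2|\le k$. The reports $z_t=(c(x_t)\setminus B_1)\cup(c(y_t)\cap B_1)$ agree with $x$ outside $B_1$ and with $y$ outside $B_2$. At each time $t$, the locator returns a room within $R$ of both $x_t$ and $y_t$. ∎

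Consequently, Theorem 1 also holds for locators, with $\theta/2$ in place of $\theta$.

## 5 Planning tamper-evident layouts

In this section, we prove Theorem 1(a). We use only three properties of $\mathcal C$: degrees are at most some $\Delta\ge2$, there are $(a,s,\gamma s)$-covers for all $s$, and the asymptotic dimension is at most $d$. Joining all rooms within distance $r$ preserves these properties, with a larger $\Delta$, and shrinks distances by a factor of at most $r$. So we may assume $r=1$.

Set $\varepsilon=(\theta-p)/6$ and $b=2a+1$. Fix an integer $q$ so large that
$$
\varepsilon q\ge\max\{3a,\;m\Delta^{b+1}\}
\qquad\text{and}\qquad
3^a\,\delta^{1/2^a}\le\tfrac18,\quad\text{where }\delta=q^ae^{-2\varepsilon^2q}.
\tag{1}
$$
Let $M=\lfloor N/q\rfloor$ and $K=qM$. We use $K$ of the sensors and name them by pairs in $[q]\times[M]$. The first entry is the *group* of the sensor and the second is its *number*. For large $N$, we have $pN\le(p+\varepsilon)K$. Constants, including those hidden in $O(\cdot)$, depend on neither $N$ nor $G$.

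The construction has three steps. The first chooses the groups of the sensors in each room. The second chooses provisional numbers. The third permutes the numbers independently in large regions. The first two steps rely on the following observation.

**Lemma 4.** *Let $U$ be one of the sets of an $(n,2h,D)$-cover. A walk that starts in $U$ and travels $D+h$ contains a room at distance $h$ from $U$.*

*Proof.* Otherwise, every $x_t$ is within $h-1$ of some $u_t\in U$, where $u_0=x_0$. Consecutive rooms $u_t$ are within $2h$ of each other, so they all lie in one $2h$-component. Then $\mathrm{dist}(x_0,x_t)\le D+h-1$ for all $t$, a contradiction. ∎

We first choose the groups. This is the step in which $\theta$ enters.

**Lemma 5.** *There is a constant $D_0$ such that, in every $G\in\mathcal C$, each room $v$ can be given a nonempty set $\tau(v)\subseteq[q]$ of size at most $m$ with the following properties.*

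*(i) If $0<\mathrm{dist}(u,v)\le b$, then $\tau(u)\cap\tau(v)=\emptyset$.*

*(ii) Let $S\subseteq[q]$ with $|S|\le(p+4\varepsilon)q$. Every walk that travels $D_0$ has a contiguous segment that visits exactly $b$ distinct rooms, each satisfying $\tau(v)\not\subseteq S$.*

*Proof.* The idea is to build a thick wall against each set $S$, with at most $d$ walls meeting in any room.

Formally, let $S_1,\dots,S_n$ be all the sets allowed in (ii), and put $h=nb$. Take a $(d+1,2h,D)$-cover $U_1,\dots,U_{d+1}$, with $D$ an integer independent of $G$, and put $D_0=D+h$. For $l\in[n]$, define the wall
$$
W_l=\{v:(l-1)b<\mathrm{dist}(v,U_j)\le lb\text{ for some }j\}.
$$
Each $j$ places a room $v$ in at most one wall, and an index $j$ with $v\in U_j$ places it in none. So $v$ lies in at most $d$ walls.

Process the rooms one at a time. At $v$, let $Z$ be the union of the sets already given to rooms within distance $b$. Then $|Z|\le m\Delta^{b+1}\le\varepsilon q$. List the sets $S_l\cup Z$ for which $v\in W_l$, and add copies of $Z$ until the list has $d$ members. Each member has size at most $(p+5\varepsilon)q<\theta q$. By Definition 4, some $Y\subseteq[q]$ with $|Y|\le m$ lies in none of them. Set $\tau(v)=Y\setminus Z$. This set is nonempty, it respects (i), and it is not contained in $S_l$ when $v\in W_l$.

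For (ii), let $S=S_l$ and let the walk start in $U_j$. By Lemma 4, its distance from $U_j$ goes from $0$ to $h$, in steps of at most $1$. Let $t_2$ be the first time this distance is $lb$, and let $t_1$ be the last earlier time it is $(l-1)b$. At the times $t_1<t\le t_2$, the walk lies in $W_l$ and visits at least $b$ distinct rooms. End the segment when the $b$-th distinct room appears. ∎

The attacker need not compromise whole groups. We therefore choose numbers so that every long walk reaches a place where few groups are affected.

**Lemma 6.** *For all large $M$, there are integers $h,L_0=O(M)$ and maps $g_1,\dots,g_q:\{0,\dots,h\}^a\to[M]$ such that every $G\in\mathcal C$ has a map $\varphi:V\to\{0,\dots,h\}^a$ with the following properties.*

*(i) $\|\varphi(u)-\varphi(v)\|_\infty\le\mathrm{dist}(u,v)$ for all rooms $u,v$.*

*(ii) Let $X\subseteq[q]\times[M]$ with $|X|\le(p+2\varepsilon)K$. Every walk that travels $L_0$ contains a room $v$ for which the set*
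$$
S_X(v)=\{i\in[q]:(i,g_i(\varphi(u)))\in X\text{ for some }u\in\mathrm{Ball}(v,D_0)\}
$$
*has size at most $(p+3\varepsilon)q+a$.*

*Proof.* The idea is to make each $g_i$ random on the cells of its own shifted grid.

Put $w=2D_0+1$ and $h=qwK$. For $z\in\{0,\dots,h\}^a$, define, coordinate by coordinate,
$$
\mathrm{block}(z)=\Big\lfloor\frac{z}{qw}\Big\rfloor\in\{0,\dots,K\}^a,
\qquad
\mathrm{cell}_i(z)=\Big\lfloor\frac{z+iw\mathbf 1}{qw}\Big\rfloor .
$$
Let $g_i(z)=\xi(i,\mathrm{cell}_i(z))$, where the variables $\xi(\cdot,\cdot)$ are independent and uniform in $[M]$.

Fix $X$. Call $z$ *bad* if $(i,g_i(z))\in X$ for more than $(p+3\varepsilon)q$ indices $i$. The number of such indices is a sum of $q$ independent indicators with mean $|X|/M\le(p+2\varepsilon)q$. By Hoeffding's inequality [10], $z$ is bad with probability at most $e^{-2\varepsilon^2q}$.

Call a block bad if it contains a bad point. The cells of $z$ depend only on $\lfloor z/w\rfloor$, which takes at most $q^a$ values in a block. So a block is bad with probability at most $\delta$. Moreover, $\mathrm{cell}_i(z)\in\mathrm{block}(z)+\{0,1\}^a$. Distinct blocks that are congruent modulo $2$ therefore use disjoint sets of variables.

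A *chain* is a sequence of $K$ distinct blocks in which consecutive blocks are at $\ell_\infty$-distance $1$. There are at most $(K+1)^a3^{aK}$ chains. Each contains at least $K/2^a$ blocks that are congruent modulo $2$. There are at most $2^K$ sets $X$. By (1), the probability that some $X$ has a chain of bad blocks is at most
$$
2^K(K+1)^a\big(3^a\delta^{1/2^a}\big)^K\le(K+1)^a4^{-K}\le2^{-K}
\tag{2}
$$
for large $M$. Fix an outcome with no such chain.

Take an $(a,2h,2\gamma h)$-cover $U_1,\dots,U_a$ of $G$. Set $\varphi_j(v)=\min\{h,\mathrm{dist}(v,U_j)\}$ and $L_0=(2\gamma+1)h$. Property (i) is immediate.

For (ii), let a walk start in $U_j$ and travel $L_0$. By Lemma 4, the $j$-th coordinate of $\mathrm{block}(\varphi(x_t))$ goes from $0$ to $K$. Erasing loops from this part of the sequence of blocks leaves a sequence that contains a chain. Hence the walk contains a room $v$ for which $\varphi(v)$ is not bad.

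On $\mathrm{Ball}(v,D_0)$, each coordinate of $\varphi$ stays in an interval of $w$ consecutive integers. The corresponding coordinate of $\mathrm{cell}_i$ changes between $n-1$ and $n$ only if $qw$ divides $n+iw$. Such an $n$ is a multiple of $w$ and determines $i$, and the interval contains just one multiple of $w$. Thus $g_i\circ\varphi$ is constant on the ball for all but at most $a$ indices $i$. This proves (ii). ∎

Permuting numbers in a region creates a seam along its boundary, where Lemma 6 gives no control. We give each group its own regions, so that few seams pass near any room.

**Lemma 7.** *For every integer $L\ge1$, there is an integer $D_1=O(L)$ such that every $G\in\mathcal C$ has partitions $\mathcal P_1,\dots,\mathcal P_q$ of $V$ with the following properties. All parts have diameter at most $D_1$. Every ball of radius $L$ lies in a single part of $\mathcal P_i$ for all but at most $a$ indices $i$.*

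*Proof.* Put $\lambda_i=i(2L+1)$ and $s=2\lambda_q+2L$, and take an $(a,s,\gamma s)$-cover $U_1,\dots,U_a$. To define $\mathcal P_i$, label each room $v$ with two items: the least $j$ such that $\mathrm{dist}(v,U_j)\le\lambda_i$, and the $s$-component of $U_j$ that contains a nearest room of $U_j$. Rooms with equal labels form a part. Its diameter is at most $D_1=\gamma s+2\lambda_q$.

On a ball of radius $L$, the function $\mathrm{dist}(\cdot,U_j)$ varies by at most $2L$. So for each $j$, the test $\mathrm{dist}(\cdot,U_j)\le\lambda_i$ is nonconstant on the ball for at most one $i$. This excludes at most $a$ indices. For any other $i$, all rooms of the ball select the same $j$. Their nearest rooms in $U_j$ are within $2\lambda_i+2L\le s$ of each other, so they also select the same component. ∎

We use the Lovász local lemma [5] in the following form. Suppose that each of finitely many events is determined by some members of a finite family of independent variables and has probability at most $\beta$. Suppose also that each shares variables with at most $n$ events, counting itself, where $n\ge2$. If $e\beta n\le1$, then some outcome avoids all the events. By Moser and Tardos [14], repeatedly resampling the variables of an event that occurs finds such an outcome. The expected number of resamplings is at most the number of events.

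*Proof of Theorem 1(a).* The idea is that two indistinguishable walks must agree on $b$ honest sensors in nearby rooms. Such an agreement has probability about $M^{-b}$. Although a ball may contain exponentially many rooms, the agreement can arise in only $O(M^{2a})$ ways, because the numbers are copied from a lattice.

**The layout.** Take $\tau$ from Lemma 5, take $g_i$ and $\varphi$ from Lemma 6, and apply Lemma 7 with $L=L_0+D_0$. Then $L,D_1=O(M)$. For every $i$ and every $P\in\mathcal P_i$, choose an independent uniform permutation $\pi_{i,P}$ of $[M]$. Write $P_i(v)$ for the part of $\mathcal P_i$ that contains $v$, and define
$$
c(v)=\Big\{\big(i,\ \pi_{i,P_i(v)}(g_i(\varphi(v)))\big): i\in\tau(v)\Big\}.
$$
This layout has at most $m$ sensors per room, and it is separating by Lemma 5(i).

**The events to avoid.** Call an ordered pair of rooms $(u,u')$ *critical* if $D_1<\mathrm{dist}(u,u')\le D_1+2$. Fix such a pair. Let $I$ be the set of indices $i$ for which each of $\mathrm{Ball}(u,L)$ and $\mathrm{Ball}(u',L)$ lies in a single part of $\mathcal P_i$. Then $|I|\ge q-2a$. For $i\in I$, write $\pi_i=\pi_{i,P_i(u)}$ and $\pi_i'=\pi_{i,P_i(u')}$. Since $P_i(u)\ne P_i(u')$, all these permutations are independent.

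A *probe* consists of a set $J\subseteq I$ of size $b$ and two tuples $(\zeta_i)_{i\in J}$ and $(\zeta_i')_{i\in J}$ of points in $\{0,\dots,h\}^a$. Within each tuple, all points must be within $\ell_\infty$-distance $b$ of each other. Since $h=O(M)$, there are at most $C_1M^{2a}$ probes for a constant $C_1$. The *support* of a probe is $\{(i,g_i(\zeta_i)):i\in J\}$. The probe *matches* if
$$
\pi_i(g_i(\zeta_i))=\pi_i'(g_i(\zeta_i'))\qquad\text{for all }i\in J.
$$

Scan the probes in a fixed order, and keep each matching probe whose support is disjoint from the supports kept earlier. Let $\ell=\lfloor M/2\rfloor$, and let $\mathcal E(u,u')$ be the event that at least $\ell$ probes are kept.

Fix $\ell$ probes with disjoint supports, and condition on all the $\pi_i'$. For these probes to match, the permutations $\pi_i$ must take $b\ell$ prescribed values in total. Each $\pi_i$ is constrained at no more than $\ell$ arguments, and these are distinct. This has probability at most $(M-\ell)^{-b\ell}\le(2/M)^{b\ell}$. As $b=2a+1$,
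$$
\Pr[\mathcal E(u,u')]\le\big(C_1M^{2a}(2/M)^b\big)^\ell=\big(2^bC_1/M\big)^\ell=e^{-\Omega(M\log M)}.
$$

The event depends only on permutations of parts that contain $u$ or $u'$. If the event of another critical pair shares one of them, then both rooms of that pair lie within $3D_1+4$ of $u$. There are at most $\Delta^{6D_1+10}=e^{O(M)}$ such pairs. For large $M$, the local lemma gives an outcome in which no event $\mathcal E(u,u')$ occurs. Fix this outcome.

For a critical pair, let $H$ be the union of the kept supports. Then $|H|\le b\ell\le\varepsilon K$ by (1), and $H$ meets the support of every matching probe.

**Verification.** We apply Lemma 2 with $D=D_1$. Suppose that $|B|\le pN$ and that $B$-indistinguishable walks $x,y$ satisfy its three conditions. Use the notation above for the critical pair $(x_0,y_0)$, and set
$$
X=H\cup\{(i,n): i\in I,\ (i,\pi_i(n))\in B\}.
$$
Then $|X|\le(p+2\varepsilon)K$. Apply Lemma 6 to $x$, stopped when it first reaches distance $L_0$ from $x_0$. This gives a room $v$ on $x$ with $\mathrm{dist}(x_0,v)\le L_0$ such that $S=S_X(v)\cup([q]\setminus I)$ satisfies
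$$
|S|\le(p+3\varepsilon)q+3a\le(p+4\varepsilon)q.
$$

The walk $x$ ends at distance $L_0+D_0$ from $x_0$, so it travels $D_0$ from $v$ onward. Apply Lemma 5(ii) to this part of $x$, stopped when it first reaches distance $D_0$ from $v$. We obtain a time interval $\Lambda$ during which $x$ visits exactly $b$ rooms $u_1,\dots,u_b\in\mathrm{Ball}(v,D_0)$, together with groups $i_l\in\tau(u_l)\setminus S$. These rooms are within distance $b$ of each other. So the groups $i_l$ are distinct, by Lemma 5(i).

Since $i_l\in I$ and $u_l\in\mathrm{Ball}(x_0,L)$, the room $u_l$ carries the sensor
$$
\sigma_l=\big(i_l,\ \pi_{i_l}(g_{i_l}(\varphi(u_l)))\big).
$$
Since $i_l\notin S_X(v)$, we have
$$
(i_l,g_{i_l}(\varphi(u_l)))\notin X,
\tag{3}
$$
and therefore $\sigma_l\notin B$. Whenever $x_t=u_l$, indistinguishability gives $\sigma_l\in c(y_t)$, and in particular $i_l\in\tau(y_t)$.

It follows that $y$ visits at most $b$ rooms during $\Lambda$. Otherwise, its first $b+1$ distinct rooms in $\Lambda$ would be within distance $b$ of each other. Two of them would share a group $i_l$, contradicting Lemma 5(i).

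For each $l$, let $u_l'$ be the position of $y$ at some time in $\Lambda$ when $x$ is at $u_l$. The rooms $u_l'$ are within distance $b$ of each other. They lie in $\mathrm{Ball}(y_0,L)$, so $\sigma_l\in c(u_l')$ means that
$$
\pi_{i_l}(g_{i_l}(\varphi(u_l)))=\pi'_{i_l}(g_{i_l}(\varphi(u_l'))).
$$
By Lemma 6(i), the groups $i_l$ and the points $\varphi(u_l)$ and $\varphi(u_l')$ form a matching probe. By (3), its support avoids $X$ and hence $H$. This is a contradiction.

Lemma 2 now shows that the layout is $(pN,D_1+2L+2)$-tamper-evident, and $D_1+2L+2=O(N)$. ∎

The proof also gives an algorithm.

**Corollary 2.** *Fix $\mathcal C,m,p,r$ as in Theorem 1(a), and suppose that the covers in Definition 2 can be computed in polynomial time. There is a randomized algorithm that, given $G\in\mathcal C$ and $N\ge N_0$, runs in expected time polynomial in $|V|$ and $N$. With probability at least $1-2^{-N/2}$, it outputs a layout as in Theorem 1(a).*

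*Proof.* Given the covers, $\tau$, $\varphi$ and the partitions are computed in polynomial time. The maps $g_i$ are sampled once, and by (2) they fail with probability at most $2^{-K}\le2^{-N/2}$. The estimates for the local lemma hold for every choice of these maps. There are at most $|V|^2$ events, and each is tested by scanning $O(M^{2a})$ probes. Resampling therefore finds the permutations in expected polynomial time. ∎

## 6 Case Study

Liu [13] and, independently, Distel [4] proved that the graphs excluding a fixed minor $F$ have $(3,s,\gamma s)$-covers for all $s$, where $\gamma$ depends only on $F$. If $F$ is planar, they have $(2,s,\gamma s)$-covers. These covers can be computed in polynomial time [13, Section 1.2.3]. This settles the case of floor plans.

**Corollary 3.** *Fix $\Delta\ge6$ and $\varepsilon>0$, and allow one sensor per room. For all large $k$, every planar environment of degree at most $\Delta$ has a separating $(k,O(k))$-tamper-evident layout with at most $(2+\varepsilon)k$ sensors, computable in randomized polynomial time. For all $k\ge1$ and $R$, some such environment has no $(k,R)$-tamper-evident layout with $2k$ sensors.*

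*Proof.* The class contains the boards $Q_n^2$, so its asymptotic dimension is $2$. For the first claim, apply Theorem 1(a) and Corollary 2 with $1/(2+\varepsilon)<p<1/2$. For the second, split the sensors into two halves and apply Lemma 1 to $Q_n^2$ with $n>R+1$. ∎

The table lists the thresholds for several classes of degree at most $\Delta\ge6$, and for the three-dimensional boards. Each class contains the boards of its dimension. So each entry is exact at every fixed speed, including speed $1$.

| Class of environments | $d$ | Detecting, $m=1$ | Detecting, $m=2$ | Locating, $m=1$ |
|---|---|---|---|---|
| Trees, or treewidth at most a positive constant | 1 | 1 | 1 | 1/2 |
| Planar, or excluding a fixed nonplanar minor | 2 | 1/2 | 1 | 1/4 |
| Boards $Q_n^3$ | 3 | 1/3 | 2/3 | 1/6 |

For instance, a second sensor in each room of a floor plan removes the need for an honest majority. By Corollary 1, the layouts also force every deceptive alteration in the model of [17] to change $\Omega(N)$ events, for any itinerary and any deviation that strays more than $CN$ from it. There are only $2N$ events, so this order is the largest possible for a finite unit cost.

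## 7 Conclusion

We determined what fraction of its sensors a monitoring system can lose while still exposing every large deviation from an itinerary. For bounded-degree classes of finite Assouad–Nagata dimension, the supremum of the fractions tolerable at every fixed speed is $\theta(d,m)$. Below this threshold, the position error has optimal order, and the number of sensors does not depend on the size of the environment.

The results are asymptotic. The constants $C$ and $N_0$ are very large, and the guarantee is informative only when the diameter of the environment exceeds $CN$. The matching attack suppresses events, so the replacement-only attacks of [17] may have a higher threshold.

Future work can seek practical constants and treat several agents. Two further questions remain open: whether finite asymptotic dimension can replace finite Assouad–Nagata dimension if a larger error is allowed, and what the threshold is at speed $1$ for classes without boards, such as square grids.
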